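# UNIFORMITY HAS A CRITICAL TEMPERATURE: LARGE-SCALE INFONCE MINIMIZERS ON NONPOSITIVELY CURVED SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the sphere, the uniformity term of InfoNCE is minimized by the uniform measure. Non-compact spaces have no such measure, and the maximum-entropy (MaxEnt) distribution under a second-moment budget has been proposed in its place. We determine when InfoNCE with geodesic-distance similarity actually selects this distribution. Fix a simply connected symmetric space of nonpositive curvature, with volume entropy $h$, and an inverse temperature $\beta\neq h$, and let the budget grow. If $\beta>h$, every minimizer of the uniformity term can be coupled to MaxEnt within a distance that is bounded in probability. If $\beta<h$, only a vanishing fraction of the mass can be coupled within bounded distance, and the excess loss of MaxEnt diverges. In hyperbolic space of dimension $d\ge4$ and curvature $K$, we also solve the problem exactly, at every budget, when $\beta\le(d-3)\sqrt{|K|}/3$: the unique minimizer is uniform on a single geodesic sphere. In non-flat spaces, the dichotomy carries over to the full loss with exponentially many negatives, provided that the data have a non-atomic feature preserved by the augmentations.

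## 1 Introduction

Uniformity became an organizing idea in self-supervised learning because it is a consequence of the loss. With many negatives, InfoNCE splits into an alignment term and a uniformity term, and on the sphere the latter is minimized by normalized volume (Wang & Isola, 2020). The same loss is now used in hyperbolic space, with negative geodesic distance as the similarity (Desai et al., 2023). There the volume is infinite, and the spherical answer has no direct counterpart.

Anonymous (2027) proposes one: the distribution of largest intrinsic entropy under a geodesic second-moment budget. That work adopts this reference as a definition and enforces it with a dedicated regularizer. It leaves open whether the reference is what contrastive learning prefers.

We show that at large scale the answer depends on one comparison, between the inverse temperature $\beta$ and the exponential growth rate $h$ of volume. The result covers Euclidean spaces, hyperbolic spaces, positive-definite matrices with the affine-invariant metric, and their Riemannian products. Table 1 gives the hyperbolic case, where $h=(d-1)\sqrt{|K|}$.

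Table 1: Minimizers of the uniformity term in hyperbolic space.

| Inverse temperature | Budget | Minimizers |
|---|---|---|
| $\beta>h$ | $\rho\to\infty$ | At bounded distance from MaxEnt, in probability |
| $\beta<h$ | $\rho\to\infty$ | Separated from MaxEnt at every distance $o(\rho^{1/4})$ |
| $\beta<h/2$, $d\ge3$ | Large $\rho$ | Exactly uniform on one sphere |
| $\beta\le(d-3)\sqrt{\lvert K\rvert}/3$, $d\ge4$ | Every $\rho$ | Exactly uniform on one sphere |

We make three contributions:

- We prove that $\beta=h$ is the sharp threshold for large-scale minimizers to approach MaxEnt, on every simply connected symmetric space of nonpositive curvature. Competitors need not be isotropic or have a density.
- We find the leading order of the optimal loss. On each such non-flat space, the wrapped normal misses it by order $\sqrt\rho$ at every temperature.
- We identify the exact hyperbolic minimizer in the last two regimes of Table 1. It gives every representation the same radius.

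## 2 Related Work

**Distributions selected by InfoNCE.** Wang & Isola (2020) treat the sphere, and Betser et al. (2026) deduce Gaussian projections in high dimension under alignment and concentration assumptions. Cai et al. (2026) show that on compact manifolds, for a fixed positive continuous density, the normalized uniformity term approaches negative entropy as the temperature vanishes. We keep the temperature fixed and study minimizers on non-compact spaces, where this approximation can fail.

**Similarity-sensitive entropy.** The negative of the uniformity term is the order-one entropy studied by Leinster & Roff (2021). They solve its unconstrained maximization on compact metric spaces and define a uniform measure by rescaling the metric. Rescaling flattens a manifold. Enlarging the budget leaves the curvature fixed, which is why a threshold appears here.

**Non-Euclidean references and representations.** The MaxEnt law is the Riemannian normal (Pennec, 2006). Anonymous (2027) shows that it has a nonzero Kullback–Leibler gap from the wrapped normal (Nagano et al., 2019). Empirically, hyperbolic vision–language models drive the magnitude of their curvature to its permitted minimum (Byrman et al., 2026). Those models use further losses, which we do not analyze.

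**Energy minimization.** Our cell decomposition follows the pattern of Zador's quantization theorem (Graf & Luschgy, 2000) and of short-range Riesz asymptotics (Hardin & Saff, 2005), with Følner sets of a solvable group in place of cubes. Minimizers supported on a sphere are known for Euclidean Riesz energies with external fields (Chafaï et al., 2024). Those energies are quadratic in the measure, whereas the uniformity term is not.

## 3 Preliminaries

### 3.1 Geometry and the MaxEnt Reference

Throughout, $\mathcal E$ is a simply connected Riemannian symmetric space of nonpositive curvature and dimension $d\ge2$. Let $V$ be its volume, fix $o\in\mathcal E$, and put $r(x)=\mathrm{dist}(x,o)$. The volume entropy is

$$h=\lim_{s\to\infty}s^{-1}\log V(B(o,s)).$$

It vanishes only for Euclidean space. For a budget $\rho>0$, write $R=\sqrt\rho$, and let $\mathcal P_\rho$ be the set of probability measures with $\int r^2d\mu\le\rho$. The entropy $H$ relative to $V$ is maximized on $\mathcal P_\rho$ by

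$$d\nu_\rho=p_\rho\,dV,\qquad p_\rho=Z_\lambda^{-1}e^{-\lambda r^2},\qquad \int r^2d\nu_\rho=\rho. \tag{1}$$

### 3.2 Problem Setup for Contrastive Uniformity

Let $k(x,y)=e^{-\beta\,\mathrm{dist}(x,y)}$ with $\beta>0$. An encoder $f$ sends a positive pair $(X,X^+)$ to $(Z,Z^+)$, whose marginals are both $\mu$. With infinitely many negatives, the normalized InfoNCE loss is $\beta\,\mathbb E\,\mathrm{dist}(Z,Z^+)+\mathcal U(\mu)$, where

$$\mathcal U(\mu)=\int\log u_\mu\,d\mu,\qquad u_\mu(x)=\int k(x,y)\,d\mu(y). \tag{2}$$

Let $\mathcal U^*_\rho=\inf_{\mathcal P_\rho}\mathcal U$. The infimum is attained, since $\mathcal P_\rho$ is weakly compact and the bound $|\log u_\mu|\le\beta(r+R)$ makes $\mathcal U$ continuous on it. We call $\mathcal U(\mu)-\mathcal U_\rho^*$ the *excess* of $\mu\in\mathcal P_\rho$.

**Definition 1 (Overlap).** $O_D(\mu,\nu)$ is the supremum of $\mathbb P(\mathrm{dist}(Y,Y')\le D)$ over all couplings of $Y\sim\mu$ and $Y'\sim\nu$.

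In all limits, $\mathcal E$ and $\beta$ are fixed.

## 4 Maximum Entropy Above the Threshold

This section derives the MaxEnt reference from the loss.

**Theorem 1 (MaxEnt selection).** Let $\beta>h$, and let $\mu_\rho\in\mathcal P_\rho$ have excess $o(1)$ as $\rho\to\infty$. Then

$$\lim_{D\to\infty}\ \liminf_{\rho\to\infty}\ O_D(\mu_\rho,\nu_\rho)=1. \tag{3}$$

Moreover, $\mathcal U_\rho^*+H(\nu_\rho)$ has a finite limit, and $\nu_\rho$ has excess $O(1)$. The same statements hold for any kernel $k=\kappa(\mathrm{dist})$ with $\kappa$ positive, continuous and non-increasing, $\kappa(0)=1$, and $\|k\|:=\int\kappa(r)\,dV<\infty$.

*Proof.* See Appendix B.1. □

The distance $D$ does not grow with the budget. Equation 3 therefore controls the whole distribution, including its directions, down to a fixed geodesic resolution. The last sentence covers squared-distance similarity at every temperature.

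The obstacle in the proof is that, when $h>0$, every bounded set has a fixed fraction of its volume near its boundary. Interactions between cells thus seem impossible to neglect. However, $\nu_\rho$ is locally almost proportional to the *right* Haar measure of a solvable group of isometries. For that measure, cells with negligible boundary exist.

**Corollary 1 (Radial law).** In hyperbolic space with $\beta>(d-1)\sqrt{|K|}$, the law of $(r-R)/\sqrt R$ under any minimizer converges to $\mathcal N(0,1/h)$ as $\rho\to\infty$.

*Proof.* See Appendix B.1. □

## 5 Separation Below the Threshold

We first compute the optimal loss, which also rules out the tangent-space reference. Write $\theta=\min(2\beta,h)$.

**Proposition 1 (Optimal value).** If $h>0$, then for every $\beta>0$,

$$\mathcal U_\rho^*=-\theta R+O(\log R)\qquad(\rho\to\infty). \tag{4}$$

The wrapped normal $(\exp_o)_\#\mathcal N(0,\rho I_d/d)$ has excess at least $\theta(1-c_d)R-O(\log R)$, where $c_d=\mathbb E\|\mathcal N(0,I_d/d)\|<1$.

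*Proof.* See Appendix B.2. □

**Theorem 2 (MaxEnt rejection).** Let $\beta<h$, and let $\mu_\rho\in\mathcal P_\rho$ have excess $o(\sqrt R)$. For any distances $D_\rho=o(\sqrt R)$,

$$\lim_{\rho\to\infty}O_{D_\rho}(\mu_\rho,\nu_\rho)=0. \tag{5}$$

Moreover, $\nu_\rho$ has excess at least $c\sqrt R$ for some $c>0$ and all large $\rho$.

*Proof.* See Appendix B.3. □

The mechanism is as follows. Under $\nu_\rho$ the radius fluctuates on the scale $\sqrt R$. Moving inward by $s$ within this range multiplies the density by about $e^{hs}$ and the kernel by $e^{-\beta s}$. When $\beta<h$, distant inner negatives dominate the softmax denominator, and the loss penalizes the radial spread.

In hyperbolic space, Theorems 1 and 2 locate a critical curvature, $|K|=\beta^2/(d-1)^2$. At large scale, InfoNCE selects MaxEnt at weaker curvature and rejects it at stronger curvature.

## 6 Exact Radial Collapse in Hyperbolic Space

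At higher temperatures we can identify the minimizer. The first step bounds $\mathcal U$ from below by a linear functional. Write $\langle\mu,\sigma\rangle=\iint k\,d\mu\,d\sigma$.

**Proposition 2 (Linear minorant).** In hyperbolic space, any probability measures $\mu,\sigma$ with finite first moments satisfy

$$\mathcal U(\mu)\ge2\int\log u_\sigma\,d\mu-\log\langle\sigma,\sigma\rangle. \tag{6}$$

*Proof.* See Appendix B.4. □

This inequality is closely related to the variational formula for the Sinkhorn negentropy (Feydy et al., 2019). We give a direct proof.

**Theorem 3 (Collapse onto a sphere).** Let $\mathcal E$ have constant curvature $K<0$. The uniform measure $\sigma_R$ on $\{r=R\}$ is the unique minimizer of $\mathcal U$ on $\mathcal P_\rho$ in each of the following cases:

(i) $d\ge4$, $\beta\le(d-3)\sqrt{|K|}/3$, and $\rho>0$ is arbitrary;

(ii) $d\ge3$, $\beta<(d-1)\sqrt{|K|}/2$, and $\rho\ge\rho_0(d,K,\beta)$.

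*Proof.* See Appendix B.4. □

For $d=512$ and $K=-1$, case (i) covers every $\beta\le169$. In this range the uniformity term favors a distribution in which the radius carries no information, and in particular cannot encode depth in a hierarchy.

## 7 The Full Loss with Finitely Many Negatives

With $M$ independent negatives $Z_j\sim\mu$, the normalized loss is

$$\mathcal L_M(f)=\mathbb E\log\Big(1+\sum_{j=1}^M\frac{k(Z,Z_j)}{k(Z,Z^+)}\Big)-\log(M+1). \tag{7}$$

Call the data *alignable* if some real measurable feature has a non-atomic law and almost surely takes the same value on $X$ and $X^+$. Every $\mu$ is then realized by a measurable encoder with $Z=Z^+$. For such data, the minimizers of the infinite-negative loss under the budget are exactly the aligned encoders whose marginal minimizes $\mathcal U$.

**Proposition 3 (Finite negatives).** Suppose that the data are alignable, $h>0$, and $M\ge e^{(\theta+\varepsilon)R}$ for a fixed $\varepsilon>0$. Let $f_\rho$ minimize $\mathcal L_M$, up to $o(1)$, among measurable encoders with marginal in $\mathcal P_\rho$. Then the marginals satisfy Eq. 3 if $\beta>h$ and Eq. 5 if $\beta<h$.

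*Proof.* See Appendix B.5. □

## 8 Conclusion

On nonpositively curved symmetric spaces at large scale, the uniformity term of InfoNCE selects intrinsic MaxEnt when the similarity kernel decays faster than volume grows, and rejects it when the kernel decays more slowly. In hyperbolic space of dimension at least four, sufficiently high temperature removes all radial variation from the optimum. We have not treated the critical value $\beta=h$, identified the hyperbolic minimizers for $h/2\le\beta<h$, or analyzed data that cannot be perfectly aligned.

## A Geometric Facts and Basic Estimates

Constants $c,C>0$ may change from line to line and never depend on $\rho$. Balls are open. We write $\nu=\nu_\rho$ and $p=p_\rho$.

### A.1 Structure of the Space

We use three standard facts (Helgason, 1984; Gangolli & Varadarajan, 1988). Let $\chi$ be the sum of the positive restricted roots, counted with multiplicity, so that $h=|\chi|$.

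**(G1) Iwasawa coordinates.** $\mathcal E$ is a group $S=N\rtimes A$ with a left-invariant metric and identity $o$. Here $A\cong\mathbb R^\ell$ contains the Euclidean factor, $N$ is simply connected and nilpotent, and conjugation by some element of $A$ contracts $N$. In the coordinates $x=na$, the measure $dm=dn\,da$ is right-invariant, and

$$dV=e^b\,dm,$$

where $b:S\to\mathbb R$ is a homomorphism with $|\nabla b|=h$.

The field $\nabla b$ is left-invariant, so its flow acts by right translations and preserves $m$. Hence $\Delta b=h^2$. For the hyperbolic metric $dt^2+e^{2t}|dy|^2$, these objects are $b=ht$ and $dm=dy\,dt$.

**(G2) Polar coordinates.** In each direction from $o$, the volume density is $\prod_{i=1}^{d-1}\sinh(\xi_ir)/\xi_i$, where $\xi_i\ge0$ and $\sum\xi_i\le h$. A factor with $\xi_i=0$ is read as $r$.

It follows that $\Delta r\le h+(d-1)/r$, and that the area $J(r)$ of the sphere satisfies

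$$J'/J\le h+(d-1)/r,\qquad J(r)\le Cr^{d-1}e^{hr}. \tag{8}$$

Integrating $\Delta b=h^2$ over a ball gives $J(s)\ge hV(B(o,s))$. Thus $V(B(o,s))\ge ce^{hs}$ for $s\ge1$.

**(G3) Harish-Chandra's estimate.** For $Y$ in the closed positive chamber, the mean of $e^{-b/2}$ over the orbit of $\exp Y$ under the stabilizer of $o$ is at most $C(1+|Y|)^Ce^{-\chi(Y)/2}$.

The volume density in Cartan coordinates is at most $Ce^{\chi(Y)}$, so

$$\int_{B(o,s)}e^{-b/2}dV\le C(1+s)^Ce^{hs/2}. \tag{9}$$

For a set $T$, let $\partial_DT$ be the set of $x$ for which $B(x,D)$ meets both $T$ and its complement.

**Lemma 1 (Tiles).** For any $D,\varepsilon>0$, there is a bounded Borel set $T$ with $m(\partial_DT)\le\varepsilon m(T)$ such that countably many left translates of $T$ partition $S$.

*Proof.* Choose a basis $Y_1,\dots,Y_s$ of the Lie algebra of $N$ whose initial segments span ideals, with corresponding subgroups $N_j$. Then

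$$N_j=\bigsqcup_{i\in\mathbb Z}e^{iY_j}N_{j-1}e^{[0,1)Y_j}.$$

By induction, $T_0=e^{[0,1)Y_1}\cdots e^{[0,1)Y_s}$ tiles $N$. It is a diffeomorphic image of a cube, so its boundary is null. Let $a$ be a power of the contracting element, and put $T_N=a^{-1}T_0a$ and $T=T_N\exp([0,L)^\ell)$. The set $T_N$ tiles $N$, and the same coset argument shows that $T$ tiles $S$.

We have $B(x,D)=xB(o,D)$ and

$$ne^Y\cdot n'e^{Y'}=n(e^Yn'e^{-Y})e^{Y+Y'}.$$

Hence there is a compact set $\Omega\subset N$, containing the identity and depending only on $D$ and $L$, with the following property. If $ne^Y\in\partial_DT$, then $Y$ lies within $C_D$ of the cube and $n\Omega$ meets $T_N$. In addition, either $Y$ lies within $C_D$ of the boundary of the cube, or $n\Omega$ meets $N\setminus T_N$.

Conjugation by $a$ carries $T_N$ to $T_0$, and shrinks $\Omega$ to the identity as the power grows. So the $n$ for which $n\Omega$ meets both $T_N$ and its complement have vanishing measure relative to $T_N$. Therefore $m(\partial_DT)/m(T)\le C_D/L+o(1)$. Choose $L$ and then $a$. □

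### A.2 MaxEnt Is Locally a Right Haar Measure

Put $\psi=b+\log p$, so that $d\nu=e^\psi dm$. Let $q$ be the density of $r$ under $\nu$. By Eq. 8,

$$q'/q\le h+(d-1)/r-2\lambda r. \tag{10}$$

**Lemma 2.** As $\rho\to\infty$:

(a) $h\le2\lambda R\le h+d/R$, and $\int(2\lambda r-h)^2d\nu\le\int|\nabla\psi|^2d\nu\le C/R$.

(b) For fixed $L$, the oscillation $\omega(x)$ of $\psi$ on $B(x,L)$ satisfies $\int e^\omega d\nu\to1$.

(c) If $h>0$, then $r/R\to1$ in $\nu$-probability, and $q\le C/\sqrt R$ on $[R/2,\infty)$.

*Proof.* (a) Integration by parts gives $\int\Delta g\,d\nu=\int\nabla g\cdot\nabla(\lambda r^2)\,d\nu$. Taking $g=r^2/2$ gives $2\lambda R^2\le d+hR$. Taking $g=b$ gives

$$0\le\int|\nabla\psi|^2d\nu=h^2-2h^2+4\lambda^2R^2.$$

Together these prove the bounds on $2\lambda R$ and on $\int|\nabla\psi|^2d\nu$. The triangle inequality gives $|2\lambda r-h|\le|\nabla\psi|$.

(b) We may assume $\lambda\le1$, and then $\omega\le C(1+\lambda r)$. By Eq. 10, the density of $y=\lambda r$ has logarithmic derivative at most $-y$ for $y\ge h+d$. So $\lambda r$ has uniformly sub-Gaussian tails, and $e^\omega$ is uniformly integrable.

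Morrey's inequality gives $\omega(x)^{2d}\le C\int_{B(x,L)}|\nabla\psi|^{2d}dV$, with $C$ independent of $x$ by homogeneity. Fix $y_0$. If $\lambda r(x)\le y_0$, then on this ball $|\nabla\psi|$ is bounded and $p$ varies by a bounded factor. Fubini's theorem gives

$$\int_{\lambda r\le y_0}\omega^{2d}d\nu\le C_{y_0}\int|\nabla\psi|^2d\nu\to0.$$

Thus $\omega\to0$ in probability, which proves (b).

(c) The first claim follows from (a). Choose $r_0\in[R/4,R/2]$ with $q(r_0)\le4/R$. For $s\ge r_0$, Eq. 10 gives

$$q(s)\le\frac4R+\frac{4d}R+\int|h-2\lambda r|\,d\nu\le\frac C{\sqrt R}.\qquad\square$$

### A.3 Localizing the Uniformity Term

For a Borel function $w\ge0$, let $w^*(z)=\sup_{B(z,1)}w$. The next lemma applies to every kernel $k=\kappa(\mathrm{dist})$ considered above.

**Lemma 3.** (a) Every probability measure $\mu$ satisfies $\int(w/u_\mu)\,d\mu\le C\int w^*dV$. Hence, if $\log w$ is $\mu$-integrable,

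$$\mathcal U(\mu)\ge\int\log w\,d\mu-\log\Big(C\int w^*dV\Big). \tag{11}$$

(b) For a countable mixture $\mu=\sum a_j\mu_j$,

$$\mathcal U(\mu)\ge\sum a_j\big(\log a_j+\mathcal U(\mu_j)\big). \tag{12}$$

(c) Suppose that $\|k\|<\infty$ and that the supports of the $\mu_j$ are at mutual distance at least $D\ge3$. Then the two sides of Eq. 12 differ by at most $\eta(D)$, where $\eta$ does not depend on the mixture and $\eta(D)\to0$.

*Proof.* For $x\in B(z,1)$ we have $u_\mu(x)\ge\kappa(2)\mu(B(z,1))$. Hence $\int_{B(z,1)}(w/u_\mu)\,d\mu\le w^*(z)/\kappa(2)$. Integrating over $z$ and applying Jensen's inequality proves (a). Part (b) follows from $u_\mu\ge a_ju_{\mu_j}$.

For (c), let $w(x)=\int_{\mathrm{dist}(x,y)\ge D}k(x,y)\,d\mu(y)$. On the support of $\mu_j$,

$$\log u_\mu-\log(a_ju_{\mu_j})\le w/(a_ju_{\mu_j}).$$

A unit ball meets at most one support, so the proof of (a) applies with these denominators. The difference is therefore at most

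$$C\int w^*dV\le C\int_{r\ge D-1}\kappa(r-1)\,dV=:\eta(D).$$

This tends to zero because $J(r)\le CJ(r-1)$ for $r\ge2$. □

## B Proofs and Derivations

### B.1 MaxEnt Selection (Theorem 1 and Corollary 1)

**Step 1: a cell problem.** For a bounded Borel set $E$, define

$$\Gamma(E)=\sup_{\alpha(E)=1}\exp\Big(-\mathcal U(\alpha)-\int b\,d\alpha\Big),$$

where $\alpha$ ranges over probability measures. Left translation by $g$ multiplies both $\Gamma$ and $m$ by $e^{-b(g)}$. Equation 12 and concavity of the logarithm show that $\Gamma$ is subadditive. If $E^+$ is the unit neighborhood of $E$, then

$$m(E)/\|k\|\le\Gamma(E)\le Cm(E^+). \tag{13}$$

The upper bound is Eq. 11 with $w=e^{-b}1_E$. For the lower bound, take $\alpha=m|_E/m(E)$. By Jensen's inequality,

$$\int\log(e^bu_\alpha)\,d\alpha\le\log\frac{\int_Eu_\alpha\,dV}{m(E)}\le\log\frac{\|k\|}{m(E)}.$$

Fix a large $D$. Choose a tile $T$ with $m(\partial_{D+1}T)\le m(T)/D$, and let $T_j=g_jT$ be the cells of the tiling. Put $\gamma_D=\log(m(T)/\Gamma(T))$, which is finite by Eq. 13.

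The core $T^\circ=T\setminus\partial_DT$ satisfies $\Gamma(T^\circ)\ge(1-C/D)\Gamma(T)$, by subadditivity and Eq. 13. Here $C$ is independent of $D$. Hence there is a probability measure on $T^\circ$ whose translates $\alpha_j$ satisfy

$$\mathcal U(\alpha_j)+\int b\,d\alpha_j\le\gamma_D-\log m(T_j)+C/D. \tag{14}$$

Their supports are at mutual distance at least $D$.

**Step 2: the lower bound.** Let $n_j=\nu(T_j)$ and $n_j^+=m(T_j)\exp(\sup_{T_j}\psi)\ge n_j$. Lemma 2(b), with $L>\mathrm{diam}\,T$, gives $\sum n_j^+\le\int e^\omega d\nu\to1$.

Take $\mu\in\mathcal P_\rho$ and put $a_j=\mu(T_j)$. The budget implies $H(\nu)\ge-\int\log p\,d\mu=\int(b-\psi)\,d\mu$. Apply Eq. 12 to the restrictions of $\mu$ to the cells, and then apply Pinsker's inequality:

$$\mathcal U(\mu)+H(\nu)\ge\gamma_D+\sum a_j\log\frac{a_j}{n_j^+}\ge\gamma_D+\frac12\Big(\sum|a_j-n_j|\Big)^2-o(1). \tag{15}$$

The error is uniform in $\mu$.

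**Step 3: the upper bound.** For an auxiliary budget $\rho'$, let $\hat\mu=\sum\nu_{\rho'}(T_j)\alpha_j$. Use Lemma 3(c), Eq. 14 and $n_j\le n_j^+$, all at budget $\rho'$. They give

$$\mathcal U(\hat\mu)-\int\log p_{\rho'}\,d\hat\mu\le\gamma_D+\varepsilon_D+\int\omega\,d\nu_{\rho'},\qquad\varepsilon_D:=C/D+\eta(D).$$

The last integral vanishes as $\rho'\to\infty$.

The quantity $(\int r^2d\hat\mu)^{1/2}$ is continuous in $\rho'$ and lies within $\mathrm{diam}\,T$ of $\sqrt{\rho'}$. For large $\rho$ we can therefore choose $\rho'$ with $\int r^2d\hat\mu=\rho$. Since $\log p_{\rho'}$ is affine in $r^2$,

$$-\int\log p_{\rho'}\,d\hat\mu=-\int\log p_{\rho'}\,d\nu_\rho\ge H(\nu_\rho).$$

Consequently,

$$\mathcal U_\rho^*+H(\nu_\rho)\le\mathcal U(\hat\mu)+H(\nu_\rho)\le\gamma_D+\varepsilon_D+o(1). \tag{16}$$

**Step 4: conclusion.** By Eqs. 15 and 16, the upper and lower limits of $\mathcal U_\rho^*+H(\nu_\rho)$ lie in $[\gamma_D,\gamma_D+\varepsilon_D]$. Since $\varepsilon_D\to0$, they coincide.

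If $\mu_\rho$ has excess $o(1)$, the same two equations give

$$\limsup_{\rho\to\infty}\sum_j|\mu_\rho(T_j)-\nu_\rho(T_j)|\le\sqrt{2\varepsilon_D}.$$

The two measures can thus be coupled in a common cell, hence within $\mathrm{diam}\,T$, with probability at least $1-\sqrt{\varepsilon_D/2}-o(1)$. This proves Eq. 3. Finally, Jensen's inequality gives

$$\mathcal U(\nu)+H(\nu)=\int\log(u_\nu/p)\,d\nu\le\log\|k\|,$$

so $\nu$ has bounded excess.

For Corollary 1, the radial density of $\nu$ is proportional to

$$\big(1-e^{-2\sqrt{|K|}r}\big)^{d-1}\exp\big(-\lambda(r-h/(2\lambda))^2\big).$$

Lemma 2(a) gives $h/(2\lambda)=R+O(1)$ and $1/(2\lambda)\sim R/h$. The limit law therefore holds under $\nu$, and Eq. 3 transfers it to the minimizers. □

### B.2 The Optimal Value (Proposition 1)

Every probability measure with finite first moment satisfies

$$\mathcal U(\mu)+\theta\int r\,d\mu\ge-C\log\Big(2+\int r\,d\mu\Big). \tag{17}$$

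If $\theta=h$, apply Eq. 11 with $w=e^{-hr}(2+r)^{-d-1}$, and then Jensen's inequality. The function $w^*$ is integrable by Eq. 8. If $\theta=2\beta$, the triangle inequality gives

$$\mathcal U(\mu)\ge-\beta\int r\,d\mu+\log\int e^{-\beta r}d\mu, \tag{18}$$

and Jensen's inequality again gives Eq. 17. This proves the lower bound in Eq. 4.

For the upper bound, let $\mu$ be normalized volume on $B(o,R)$. We use the classical Schur test with weight $e^{-b/2}$. By symmetry of $k$ and the bound $1\le\cosh((b(x)-b(y))/2)$,

$$\langle\mu,\mu\rangle\le\frac1{V(B(o,R))}\int_{B(o,2R)}e^{-\beta r-b/2}dV\le CR^Ce^{-hR+(h-2\beta)_+R}=CR^Ce^{-\theta R}. \tag{19}$$

The second step applies Eq. 9 to unit annuli. Since $\mathcal U(\mu)\le\log\langle\mu,\mu\rangle$, Eq. 4 follows. The wrapped normal has mean radius $c_dR$, so Eq. 17 bounds its excess. □

### B.3 MaxEnt Rejection (Theorem 2)

We show that every fixed fraction of $\nu$ has a large loss.

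**Lemma 4.** Let $\beta<h$ and $0<\delta\le1/2$. There is $c_\delta>0$ such that, for large $R$, every probability measure $\alpha\le\nu/\delta$ supported in $\{R/2\le r\le2R\}$ satisfies

$$\mathcal U(\alpha)+\theta\int r\,d\alpha\ge c_\delta\sqrt R.$$

*Proof.* Constants in this proof may depend on $\delta$.

*Case $\theta=2\beta$.* Under $\alpha$, the centered radius $\zeta=r-\int r\,d\alpha$ has density at most $C/\sqrt R$, by Lemma 2(c). Hence $\mathbb E\zeta_-=\frac12\mathbb E|\zeta|\ge c\sqrt R$. It follows that

$$\mathbb Ee^{-\beta\zeta}\ge\mathbb Ee^{\beta\zeta_-}-1\ge e^{\beta c\sqrt R}-1,$$

and Eq. 18 gives the claim.

*Case $\theta=h$.* Put $a=h-\beta>0$ and $Y=\nabla b/h$. Write each point as $z=y\exp(tY)$ with $b(y)=0$, so that $b(z)=ht$. By right invariance, $dm=dy\,dt$ for a measure $dy$ on $\ker b$.

Draw $x\sim\alpha$, and then draw $z$ uniformly from $B(x,1)$. The law $\tilde\alpha$ of $z$ has $m$-density

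$$g(z)=e^{b(z)}\alpha(B(z,1))/V(B(o,1)).$$

Since $\lambda r$ is bounded on its support, $g\le C_0e^\psi$ for a constant $C_0$. Let $\Lambda(y)=C_0\sup_te^{\psi(y,t)}$. Because $r(y,t)\ge|t|$, the function $e^\psi$ vanishes as $t\to\pm\infty$. Integrating its $t$-derivative and using Lemma 2(a) gives

$$I:=\int\Lambda\,dy\le C_0\int|\nabla\psi|\,d\nu\le C/\sqrt R. \tag{20}$$

Now let $x\in B(z,1)$ and $s\ge0$. Every point of $B(z\exp(-sY),1)$ is within $s+2$ of $x$. A given point belongs to these balls for a set of $s$ of length at most $2$, because $b$ is $h$-Lipschitz. Therefore

$$e^{b(z)}u_\alpha(x)\ge ce^{b(z)}\int_0^\infty e^{-\beta s}\alpha\big(B(z\exp(-sY),1)\big)\,ds\ge c\int_0^\infty e^{as}g(y,t-s)\,ds. \tag{21}$$

Let $F(y,t)=\int_{-\infty}^tg(y,s)\,ds$ and $G(y)=F(y,\infty)$. The probability density $s\mapsto g(y,t-s)/F$ on $[0,\infty)$ is bounded by $\Lambda/F$, so its mean is at least $F/(2\Lambda)$. By Jensen's inequality, the last integral in Eq. 21 is at least $Fe^{aF/(2\Lambda)}$. Take logarithms, average over $(x,z)$, and use $g\,dt=dF$:

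$$\mathcal U(\alpha)+\int b\,d\tilde\alpha\ge-C+\int\Big(G\log G-G+\frac{aG^2}{4\Lambda}\Big)dy.$$

We have $\int G\,dy=1$, so Cauchy–Schwarz gives $\int G^2/\Lambda\,dy\ge1/I$. Jensen's inequality gives

$$\int G\log G\,dy\ge\int G\log\Lambda\,dy-\log I\ge\int\psi\,d\tilde\alpha-C.$$

With Eq. 20, these bounds yield

$$\mathcal U(\alpha)\ge\int\log p\,d\tilde\alpha+c\sqrt R-C. \tag{22}$$

Equation 8 implies $\log Z_\lambda\le h^2/(4\lambda)+C\log R$. Hence

$$\log p+hr\ge-\frac{(2\lambda r-h)^2}{4\lambda}-C\log R.$$

The fraction has $\tilde\alpha$-mean $O(1)$, by $\tilde\alpha\le C_0\nu$ and Lemma 2(a). The mean radii of $\alpha$ and $\tilde\alpha$ differ by at most $1$. Substituting into Eq. 22 proves the lemma. □

*Proof of Theorem 2.* Suppose that $\mu\in\mathcal P_\rho$ and $O_D(\mu,\nu)>2\delta$. By Lemma 2(c), for large $R$ some coupling has a submeasure of mass $\delta$ on which the two points are within $D$ and the second point has radius in $[R/2,2R]$. Let $\mu_1$ and $\alpha$ be its normalized marginals. Then $\alpha\le\nu/\delta$, and $\mu=\delta\mu_1+(1-\delta)\mu_2$ with $\int r\,d\mu_2\le2R$.

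Moving every point by at most $D$ changes the kernel by a factor of at most $e^{2\beta D}$. So $|\mathcal U(\mu_1)-\mathcal U(\alpha)|\le2\beta D$, and the mean radii differ by at most $D$. Combine Eq. 12 with Lemma 4 for $\alpha$ and Eq. 17 for $\mu_2$:

$$\mathcal U(\mu)+\theta R\ge\mathcal U(\mu)+\theta\int r\,d\mu\ge\delta c_\delta\sqrt R-CD-C\log R.$$

If $D=o(\sqrt R)$, Eq. 4 shows that the excess of $\mu$ is at least a positive multiple of $\sqrt R$. Since $\delta$ is arbitrary, Eq. 5 follows. Taking $\mu=\nu$, $D=0$ and $\delta=1/4$ gives the last assertion. □

### B.4 Radial Collapse (Proposition 2 and Theorem 3)

Hyperbolic distance is Hilbertian: there is a map $\varphi$ into a real Hilbert space with $\varphi(o)=0$ and $\|\varphi(x)-\varphi(y)\|^2=\mathrm{dist}(x,y)$ (Faraut & Harzallah, 1974). So $k$ is a Gaussian kernel in $\varphi$ and is positive semidefinite.

*Proof of Proposition 2.* Let $d\alpha=u_\mu^{-1/2}d\mu$. The arithmetic–geometric mean inequality gives

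$$\langle\alpha,\alpha\rangle\le\iint\frac{k(x,y)}2\Big(\frac1{u_\mu(x)}+\frac1{u_\mu(y)}\Big)d\mu\,d\mu=1. \tag{23}$$

By Jensen's inequality and Cauchy–Schwarz,

$$\int\log u_\sigma\,d\mu-\tfrac12\mathcal U(\mu)\le\log\langle\alpha,\sigma\rangle\le\tfrac12\log\langle\sigma,\sigma\rangle.$$

If $\alpha$ has infinite mass, apply Cauchy–Schwarz to its restrictions to balls and use monotone convergence. □

**Reduction of Theorem 3.** Rescale so that $K=-1$ and $h=d-1$. Let $u(r)$ be the radial function $u_{\sigma_R}$. It suffices to find $\gamma>0$ such that

$$\log u(r)>\log u(R)-\gamma(r^2-R^2)\qquad\text{for all }r\ne R. \tag{24}$$

Indeed, $\langle\sigma_R,\sigma_R\rangle=u(R)$, so Eqs. 6 and 24 give $\mathcal U(\mu)\ge\log u(R)=\mathcal U(\sigma_R)$ on $\mathcal P_\rho$.

If equality holds, then $\mu$ is carried by the sphere and Eq. 23 is an equality. Hence $u_\mu$ is constant $\mu$-almost everywhere, with value $u(R)$. It follows that $\langle\mu-\sigma_R,\mu-\sigma_R\rangle=0$. On the sphere, $k(x,y)=e^{-2\beta R}e^{2\beta\varphi(x)\cdot\varphi(y)}$. Expanding the exponential shows that $\int\varphi^{\otimes n}d(\mu-\sigma_R)=0$ for every $n$. The Stone–Weierstrass theorem then gives $\mu=\sigma_R$.

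**Proof of Eq. 24 in case (i).** Here $h\ge3$ and $3\beta\le h-2$. We show that $\log u$ is a strictly decreasing, strictly convex function of $r^2$.

Write $s=\mathrm{dist}(x,y)$ and $\tau=\coth s$. Direct differentiation gives

$$\Delta k=-\beta(h\tau-\beta)k,$$

$$\Delta^2k=\Big[\beta^2(h\tau-\beta)^2+\beta h(\tau^2-1)\big((h-2)\tau-2\beta\big)\Big]k. \tag{25}$$

The function $u$ is smooth off the sphere. It is $C^3$ across the sphere, because third derivatives of $k$ are $O(s^{-2})$ near $s=0$, and this singularity is uniformly integrable on a sphere of dimension $h\ge3$.

Define

$$\bar\tau=u^{-1}\int\tau k\,d\sigma_R,\qquad W=-\Delta u/u=\beta(h\bar\tau-\beta)>0,\qquad w=-u'/u.$$

Then

$$(Juw)'=JuW,\qquad w'=W+w^2-hw\coth r. \tag{26}$$

The first identity shows that $w>0$ for $r>0$. Also $w\le\beta$, since $\log u$ is $\beta$-Lipschitz.

We have $(h-2)\tau-2\beta\ge\beta\tau$. Equation 25 and Jensen's inequality therefore give

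$$\Delta^2u/u\ge W^2+\beta^2h\bar\tau(\bar\tau^2-1)\ge W^2+\beta W(\bar\tau^2-1).$$

For $r\ne R$, it follows that

$$(Ju^2W')'=Ju^2\big(W^2-\Delta^2u/u\big)\le-\beta Ju^2W(\bar\tau^2-1).$$

The function $Ju^2W'$ is continuous and vanishes at $0$. Thus $W$ and $\bar\tau$ decrease, as does $u$. Integrate over $[0,r]$, bound $u(\bar\tau^2-1)$ from below by its value at $r$, and use Eq. 26. This gives

$$W'\le-\beta(\bar\tau^2-1)w. \tag{27}$$

Let $P=w'-w/r$. Differentiating the second identity in Eq. 26 gives

$$(rJu^2P)'=rJu^2Q,\qquad Q=W'+\frac wr\big(2w-h(r\coth r)'\big). \tag{28}$$

We claim that $Q<0$ wherever $P\ge0$. At such a point, Eq. 26 gives

$$\beta h\bar\tau\ge hw\coth r+\beta^2-w^2\ge hw\coth r,$$

so $w\le\beta\bar\tau\tanh r$. We also have $(r\coth r)'\ge\frac23\tanh r$. Indeed, the difference multiplied by $\sinh^2r$ vanishes at $0$ and has derivative $\frac23\sinh^4r/\cosh^2r$. Using Eq. 27 and $r\ge\tanh r$, we obtain

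$$\frac{rQ}{w\tanh r}\le-\beta(\bar\tau^2-1)+2\beta\bar\tau-\frac{2h}3=2\beta-\frac{2h}3-\beta(\bar\tau-1)^2<0.$$

This proves the claim.

The function $rJu^2P$ tends to zero at the origin and has negative derivative wherever it is nonnegative. It is therefore negative for all $r>0$. So $w/r$ strictly decreases, and Eq. 24 holds with $\gamma=w(R)/(2R)$.

**Proof of Eq. 24 in case (ii).** Here $h\ge2$ and $2\beta<h$. Let $s_r(\vartheta)$ be the distance between points of radii $r$ and $R$ at angle $\vartheta$, so that

$$\cosh s_r=\cosh(r-R)+2\sinh r\sinh R\sin^2(\vartheta/2). \tag{29}$$

Let $\mathbb E$ denote expectation under the density proportional to $e^{-\beta s_R}\sin^{h-1}\vartheta$ on $[0,\pi]$, and put $\Phi(r)=\mathbb Es_r$. Jensen's inequality gives $\log u(r)-\log u(R)\ge-\beta(\Phi(r)-\Phi(R))$. Taking $\gamma=\beta\Phi'(R)/(2R)$, it suffices to show that $\Phi'(R)>0$ and

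$$\Phi(r)-\Phi(R)-\Phi'(R)(r-R)<\Phi'(R)\frac{(r-R)^2}{2R}\qquad(r\ne R). \tag{30}$$

Since $\sinh(s_R/2)=\sinh R\sin(\vartheta/2)$, for $R\ge1$ we have

$$2R+2\log\vartheta-C\le s_R\le2R,\qquad 1/s_R\le C(1+e^{-R}/\vartheta).$$

The density of $\vartheta$ is thus at most $C\vartheta^{h-1}\min(\vartheta^{-2\beta},e^{2\beta R})$, and $\Phi(R)=2R-O(1)$. The function $\Phi$ is convex and $1$-Lipschitz, with $\Phi(0)=R$. Hence $1-O(1/R)\le\Phi'(R)\le1$.

For $r\le R/2$, the bound $\Phi(r)\le r+R$ shows that the left side of Eq. 30 is $O(1)$. The right side is at least $R/16$ for large $R$.

For $r\ge R/2$, let $\mathcal R(\vartheta)$ be the first-order Taylor remainder of $s_r$ at $r=R$. The Hessian formula for distance and the sine rule give

$$\partial_r^2s_r=\Big(\frac{\sinh R\sin\vartheta}{\sinh s_r}\Big)^2\coth s_r\le\coth s_r.$$

If $\vartheta\ge e^{-R/4}$, Eq. 29 and $\sinh s\ge\cosh s-1$ bound this second derivative by $Ce^{-R/2}$ throughout $[R/2,\infty)$. Thus $\mathcal R\le Ce^{-R/2}(r-R)^2$ for these angles.

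For every $\vartheta>0$, we have $\mathcal R\le C(1+1/s_R)(r-R)^2$. This follows from $\coth s\le1+1/s$ when $|r-R|\le s_R/2$, and from $\mathcal R\le2|r-R|$ otherwise. Moreover,

$$\mathbb E\big[(1+1/s_R)1_{\vartheta<e^{-R/4}}\big]\le C\int_0^{e^{-R/4}}\vartheta^{h-1-2\beta}d\vartheta+Ce^{(2\beta-1)R}\int_0^{e^{-R}}\vartheta^{h-2}d\vartheta\le Ce^{-cR}.$$

The left side of Eq. 30 is therefore at most $Ce^{-cR}(r-R)^2$, which proves Eq. 30 for large $R$. □

### B.5 Finitely Many Negatives (Proposition 3)

Condition on $Z=x$, write $k_j=k(x,Z_j)$, and add an independent copy $k_0\le1$. By exchangeability,

$$\mathbb E\frac{(M+1)u_\mu(x)}{1+\sum_{j\ge1}k_j}\le\mathbb E\frac{(M+1)k_0}{\sum_{j\ge0}k_j}=1.$$

Jensen's inequality and $k(Z,Z^+)\le1$ then give $\mathcal L_M(f)\ge\mathcal U(\mu)$ for every encoder. For an aligned encoder, Jensen's inequality also gives

$$\mathcal L_M(f)\le\int\log(u_\mu+1/M)\,d\mu. \tag{31}$$

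Suppose that $\beta<h$. Equations 19 and 31 give $\inf\mathcal L_M\le-\theta R+O(\log R)$. The marginals of $f_\rho$ therefore have excess $O(\log R)$, and Theorem 2 applies.

Suppose that $\beta>h$. Take $\hat\mu$ from Eq. 16 and put $w=\min(1/M,e^{-(h+\varepsilon/2)r})$. Since $Mw\le1$, we have $\log(1+1/(Mu))\le w/u-\log(Mw)$. Lemma 3(a) gives

$$\int\log\Big(1+\frac1{Mu_{\hat\mu}}\Big)d\hat\mu\le C\int w^*dV+\int\big((h+\varepsilon/2)r-(h+\varepsilon)R\big)_+d\hat\mu.$$

The first term vanishes by dominated convergence. For the second, $\hat\mu$ is coupled within $\mathrm{diam}\,T$ to $\nu_{\rho'}$, where $\sqrt{\rho'}=R+O(1)$. By Eq. 10 and Lemma 2, the radial density of $\nu_{\rho'}$ is bounded and decays at a fixed exponential rate beyond $(1+\varepsilon')R$, for every fixed $\varepsilon'>0$. So the second term vanishes too.

Equations 15, 16 and 31 now give $\inf\mathcal L_M\le\mathcal U^*_\rho+\varepsilon_D+o(1)$ for every large $D$. The marginals of $f_\rho$ therefore have excess $o(1)$, and Theorem 1 applies. □
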